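\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\title{Preserving stationary points in multilayer networks:\\ a short proof by merging neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{quote}
\small
{\bf Abstract}. A stationary point of the empirical risk of a deep network remains stationary when hidden neurons are split into copies, or when constant neurons with zero outgoing weights are added. We give a short proof of this theorem, in the general form stated by De Santis, Liuzzi, Lucidi and Tronci. A linear map merges the added neurons back into the smaller network, and one identity shows that the merging error vanishes to first order. The identity covers both constructions and all parameters at once, so no partial derivative of the risk has to be computed.
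\end{quote}

\section{Introduction}

The empirical risk of a neural network is a non-convex function, and descent methods slow down near its stationary points. Many of these points exist for a structural reason: a network inherits the stationary points of every narrower network of the same depth.

Fukumizu and Amari \cite{FA} discovered this for one hidden layer and one added neuron. The main theorem of De Santis, Liuzzi, Lucidi and Tronci \cite[Propositions 3.3 and 4.2, Remark 4.1]{DLLT}, which motivates their incremental training algorithm, allows any depth, any number of outputs and any differentiable loss. It says that stationarity survives two operations, with any number of new neurons in any of the hidden layers. The first, $\beta_{\zeta 0}$, adds constant neurons with zero outgoing weights. The second, $\gamma_\lambda$, splits a neuron into copies that share its outgoing weights.

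\par\medskip

The splitting operation was treated earlier for deep networks in \cite{Nitta,FYMT} (see also \cite{PS}), and several proofs are now available. In \cite{DLLT}, derivatives are propagated forward, separately for each operation and for the parameters before, in and after the enlarged layer. In \cite{ZZLX,ZLZLX}, the quantities of backpropagation are tracked through the layers. The simplest arguments known to us regard the surrounding layers as fixed functions. Zhang, Saxe and Latham \cite[Theorem 1]{ZSL} add one unit at a time, verify that the network function is unchanged, and then show that each block of the new gradient is proportional to a block of the old one. Fukumizu, Yamaguchi, Mototake and Tanaka \cite[Theorem 2 and Lemma 3]{FYMT} explain the splitting case by an invertible change of coordinates. It is built from an auxiliary matrix when all the shares are nonzero, and leads to four families of derivatives.

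\par\medskip

The purpose of this note is to replace these comparisons by the single identity (\ref{key}) below. We map the whole parameter space of the larger network onto that of the smaller one by merging neurons, and we write down the exact error of this operation. The parameters then need not be examined block by block. There is no recursion through the layers, no induction on the neurons added to a layer and no change of coordinates. Zero shares need no special care, and the invariance of the network function is not needed as a preliminary step.

The rule for merging copies, namely summing the outgoing weights and averaging the incoming ones, is not new. These two quantities are among the coordinates used in \cite{FA,FYMT}, the works closest to ours. Liu, Wu and Wang \cite{LWW} also showed that, for fixed positive shares, only the average displacement of the copies affects the loss to first order. Our contribution is the reduction of the whole theorem, for both operations, to (\ref{key}). The proof uses only the product rule and the chain rule.

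Section \ref{sec:2} sets up the notation. Section \ref{sec:3} contains the proof for one layer, Section \ref{sec:4} passes to several layers, and Section \ref{sec:5} concludes.

\section{Network and notation}\label{sec:2}

A fully connected network with $L\ge 2$ layers and widths $H_0=n,H_1,\dots,H_L=m$ computes
\[
a^1=W^1x+\sigma^1,\qquad a^j=W^jg(a^{j-1})+\sigma^j\quad (j=2,\dots,L),\qquad f(x,\theta)=a^L .
\]
Here the activation $g:\mathbb{R}\to\mathbb{R}$ acts componentwise, and $\theta$ collects all weights and biases. For samples $(x^p,y^p)$, $p=1,\dots,P$, the empirical risk is
\[
R(\theta)=\frac1P\sum_{p=1}^P\mathcal{L}\bigl(y^p,f(x^p,\theta)\bigr).
\]
As is implicit in \cite{DLLT}, the functions $g$ and $\mathcal{L}(y,\cdot)$ are differentiable. We use this only at the arguments they receive at the parameter points under consideration, and we assume nothing else about them.

Fix a hidden layer $\ell\in\{1,\dots,L-1\}$ and put $H=H_\ell$. We write
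\begin{itemize}
\item[-] $u_i\in\mathbb{R}^{1+H_{\ell-1}}$ for the bias and incoming weights of its $i$-th neuron;
\item[-] $c_i\in\mathbb{R}^{H_{\ell+1}}$ for the outgoing weights of that neuron, and $b=\sigma^{\ell+1}$;
\item[-] $\omega$ for the parameters of all layers other than $\ell$ and $\ell+1$.
\end{itemize}
Let $z(x,\omega)=(1,g(a^{\ell-1}))$, or $z=(1,x)$ if $\ell=1$. Writing $a$ for $a^{\ell+1}$, we have
\begin{equation}\label{net}
f(x,\theta)=F\bigl(\omega,a(x,\theta)\bigr),\qquad
a(x,\theta)=b+\sum_{i=1}^{H}c_i\,g(t_i),\qquad t_i=u_i^Tz(x,\omega),
\end{equation}
where $F$ is the map computed by the later layers, with $F(\omega,a)=a$ if $\ell=L-1$. The maps $z$ and $F$ are differentiable and do not depend on $H$.

\section{Enlarging one layer by $K$ neurons}\label{sec:3}

Add to layer $\ell$ new neurons indexed by $N=\{H+1,\dots,H+K\}$. The larger network is described by (\ref{net}) with the same $z$ and $F$, the sum now running up to $H+K$. We denote its quantities by $\hat\theta$, $\hat a$, $\hat f$ and $\hat R$.

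Let $\theta^*$ be any point of the smaller network, and mark its components with a star. The three embeddings of \cite{FA,DLLT} send it to the following points $\hat\theta^*$, where every component not listed keeps its value:
\[
\begin{array}{llll}
\alpha_{\zeta v}: & u_k=(\zeta_k,v_k), & c_k=0 & (k\in N);\\[4pt]
\beta_{\zeta s}: & u_k=(\zeta_k,0), & c_k=s_k & (k\in N),\quad b=b^*-\sum_{k\in N}s_k\,g(\zeta_k);\\[4pt]
\gamma_\lambda: & u_k=u_h^*, & c_k=\lambda_kc_h^* & (k\in N\cup\{h\}).
\end{array}
\]
The scalars $\zeta_k$, the vectors $v_k,s_k$ and the index $h\le H$ are arbitrary. The shares $\lambda_k$ are any real numbers with sum $1$; our $\lambda_h$ is the $\lambda_0$ of \cite{DLLT}. The definitions involve layer $\ell+1$, which is why layer $\ell$ must be hidden.

We first record that the risk is preserved. The proof of stationarity does not rely on this.

\begin{proposition}\label{value}
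For each of the three embeddings, $\hat f(x,\hat\theta^*)=f(x,\theta^*)$ for all $x$. Hence $\hat R(\hat\theta^*)=R(\theta^*)$.
\end{proposition}
{\bf Proof}. In (\ref{net}), $\alpha_{\zeta v}$ adds zero terms, $\beta_{\zeta s}$ adds and subtracts $\sum_k s_kg(\zeta_k)$, and $\gamma_\lambda$ multiplies the $h$-th term by $\sum_k\lambda_k=1$. So neither $a$ nor $\omega$ changes. \hfill$\Box$

\par\medskip

We now go in the opposite direction. For an \emph{arbitrary} point $\hat\theta$ of the larger network, let $M\hat\theta$ be the point of the smaller network obtained by making the replacements
\[
\begin{array}{lll}
\hbox{for }\beta_{\zeta0}: & \displaystyle b\leftarrow b+\sum_{k\in S}c_k\,g(\zeta_k), & \hbox{where } S=N,\\[14pt]
\hbox{for }\gamma_\lambda: & \displaystyle u_h\leftarrow\sum_{k\in S}\lambda_ku_k,\quad c_h\leftarrow\sum_{k\in S}c_k, & \hbox{where } S=N\cup\{h\},
\end{array}
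\]
and then deleting the neurons in $N$. The merging map $M$ is linear, does not depend on $\theta^*$, and satisfies $M\hat\theta^*=\theta^*$.

\begin{proposition}\label{main}
Let $\hat\theta^*=\beta_{\zeta0}(\theta^*)$ or $\hat\theta^*=\gamma_\lambda(\theta^*)$. Then
\begin{equation}\label{grad}
\nabla\hat R(\hat\theta^*)=M^T\,\nabla R(\theta^*).
\end{equation}
In particular, if $\theta^*$ is stationary, so is $\hat\theta^*$.
\end{proposition}
{\bf Proof}. Fix $x$, and regard $t_k=u_k^Tz(x,\omega)$ as a function of the whole vector $\hat\theta$. For $k\in S$, put $\bar t_k=\zeta_k$ in the case of $\beta_{\zeta0}$. In the case of $\gamma_\lambda$, put $\bar t_k=\sum_{j\in S}\lambda_jt_j$, which is the input of the merged neuron. By (\ref{net}), for every $\hat\theta$,
\begin{equation}\label{key}
\hat a(x,\hat\theta)-a(x,M\hat\theta)=\sum_{k\in S}c_k\,\bigl[g(t_k)-g(\bar t_k)\bigr].
\end{equation}
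At $\hat\theta^*$ we have $t_k=\bar t_k$, so every bracket vanishes. Hence (\ref{key}) is zero at $\hat\theta^*$, and by the product rule its differential there is
\[
\sum_{k\in S}c_k\,g'(t_k)\;d(t_k-\bar t_k).
\]
For $\beta_{\zeta0}$ this is zero because $c_k=0$. For $\gamma_\lambda$ it is zero because $c_kg'(t_k)=\lambda_k\,c_h^*g'(t_h)$ at $\hat\theta^*$, while $\sum_{k\in S}\lambda_k(t_k-\bar t_k)=0$ identically.

Thus $\hat a(x,\hat\theta)$ and $a(x,M\hat\theta)$ have the same value and the same differential at $\hat\theta^*$, for every $x$. Since $M$ leaves $\omega$ unchanged, composing with $F$ and the loss shows that $\hat R$ and $R\circ M$ have the same gradient at $\hat\theta^*$. This is (\ref{grad}). \hfill$\Box$

\begin{remark}
The converse follows as well. The embedding is a right inverse of $M$, so $M^T$ is injective. By (\ref{grad}), $\hat\theta^*$ is stationary only if $\theta^*$ is.
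\end{remark}

\section{Enlarging several layers}\label{sec:4}

Starting from a point $\theta_0$, let
\[
\theta_i=\xi^{(i)}(\theta_{i-1}),\qquad i=1,\dots,r,
\]
where each $\xi^{(i)}$ is one of the three embeddings. Each step has its own hidden layer, its own number of new neurons and its own coefficients, and a layer may be chosen more than once. Let $R_i$ be the risk of the network obtained after $i$ steps. The next statement contains Propositions 4.1 and 4.2 and Remark 4.1 of \cite{DLLT}.

\begin{proposition}\label{general}
We have $R_r(\theta_r)=R_0(\theta_0)$. If every $\xi^{(i)}$ is of the form $\beta_{\zeta0}$ or $\gamma_\lambda$, then $\nabla R_r(\theta_r)=0$ if and only if $\nabla R_0(\theta_0)=0$.
\end{proposition}
{\bf Proof}. Apply Proposition \ref{value} at each step for the first claim. For the second, let $M_i$ be the merging map of step $i$. Proposition \ref{main} gives
\[
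\nabla R_r(\theta_r)=M_r^T\cdots M_1^T\,\nabla R_0(\theta_0),
\]
and each $M_i^T$ is injective. \hfill$\Box$

\begin{remark}
It is observed informally in \cite{DLLT} that the theorem produces exponentially many manifolds of stationary points. Here is a precise version. Let $\theta^*$ be stationary, and suppose that $u_1^*,\dots,u_H^*$ are distinct in some hidden layer. Assign to each of $K$ new neurons an old neuron to copy. For a fixed assignment, the points obtained as the shares vary form a nonempty affine subspace. These points are stationary by Proposition \ref{general}, up to a renumbering of the new neurons. Different assignments give different incoming parameters, so the $H^K$ subspaces are pairwise disjoint. Such subspaces are counted in detail in \cite{Simsek}.
\end{remark}

\section{Conclusions}\label{sec:5}

At a point produced by $\beta_{\zeta0}$ or $\gamma_\lambda$, the larger network agrees to first order with the smaller network composed with a linear map. This fact is read off from (\ref{key}). It gives the stationarity theorem of \cite{DLLT} for all depths, output dimensions and real shares, and for all differentiable activations and losses. It also gives the converse, and the exact relation (\ref{grad}) between the two gradients at points that are not stationary.

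\end{document}
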